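\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\setlist[enumerate,1]{label=\normalfont(\Roman*),leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Cost Minimization Is Suboptimal for Variable Selection\\ in the Feature-Based Newsvendor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan and Wang select $d$ of $D$ demand features by minimizing the ridge-regularized empirical newsvendor cost under a cardinality constraint. Their support recovery guarantee asks for order $d\log(eD/d)/\beta^2$ samples, where $\beta$ is the smallest nonzero coefficient in magnitude. Experience with least squares suggests that the factor $d$ comes from the proof. We show that it comes from the estimator. For coefficient vectors of norm at most one, the worst-case sample complexity of this estimator is $\Theta((d+\log D)/\beta^2)$. The lower bound uses bounded, uncorrelated features and one fixed noise law, and it holds for all ridge parameters at once. In the same model the minimax sample complexity is $\Theta((\log D)/\beta^2)$, and we attain it without any moment, symmetry or smoothness condition on the noise. For $\beta=d^{-1/2}$ and $D=2d$, cost minimization therefore needs order $d^2$ samples where order $d\log d$ suffice. A polynomial gap persists under Gaussian noise: with unequal holding and shortage costs, the unregularized estimator fails for $d\ll n\ll d^{3/2}$.
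\end{abstract}

\section{Introduction}

A feature-based newsvendor learns an ordering rule from past demands and covariates \cite{BR}. When few covariates matter, the decision maker also wants to know which ones they are. Yuan and Wang \cite{YW} address both tasks with one mixed-integer program, which minimizes the regularized empirical cost over linear rules using at most $d$ of the $D$ features. We call its solution the \emph{newsvendor estimator}.

Their Theorem~4 and Corollary~2 give exact support recovery once the sample size $n$ is of order $d\log(eD/d)/\beta^2$. The argument requires the whole Euclidean error to be smaller than the weakest coefficient $\beta$. For least squares with Gaussian data this requirement is wasteful, since best subset selection succeeds with order $d\log(eD/d)+(\log D)/\beta^2$ samples \cite{Wai}. This leads to the following question:
\begin{quote}
\centering\textbf{How far can the support recovery guarantee of the newsvendor estimator be improved, and can another estimator do better?}
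\end{quote}
We answer it in three parts.
\begin{enumerate}
\item \textbf{Lower bounds.} We construct an instance satisfying all assumptions of \cite{YW} on which the newsvendor estimator needs order $d/\beta^2$ samples, however the ridge parameter is tuned. A second instance gives a polynomial loss under Gaussian noise.
\item \textbf{A matching upper bound.} We replace $d\log(eD/d)/\beta^2$ by $(d+\log D)/\beta^2$ for coefficient vectors of bounded norm. By the first part, no further improvement in order is possible.
\item \textbf{An optimal selector.} Best subset selection with a randomly weighted Huber loss on differenced observations needs only order $(\log D)/\beta^2$ samples on the same class, which is minimax optimal.
\end{enumerate}

\subsection{Related Works}

\noindent\textbf{Sparse Quantile Regression.}
The newsvendor cost is a multiple of the quantile loss. Estimation rates for this loss are known under $\ell_1$ penalties \cite{BC} and under $\ell_0$ penalties and constraints \cite{CL,YW}. For concave penalties, Fan, Xue and Zou \cite{FXZ} recover the support when $\beta\gtrsim\sqrt{d\log D/n}$. Tan, Wang and Zhou \cite{TWZ} reach $\beta\gtrsim\sqrt{\log D/n}$ by smoothing the loss. They allow heteroscedastic noise, but require a smooth conditional density and further conditions on the sample size. These recovery conditions are all sufficient ones. We know of no earlier proof that exact minimization of the quantile loss needs polynomially more samples than the selection problem itself.

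\noindent\textbf{Bias in Growing Dimension.}
Bias of regression M-estimators caused by asymmetry and leverage goes back to Huber \cite{Hub} and Mammen \cite{Mam}. Closest to our lower bounds is the work of Bai, Mei, Wang and Xiong \cite{BMWX}. For Gaussian features and $d/n$ tending to a small constant, they show that quantile regression under-covers and they compute the bias of its intercept. We show that this effect makes an irrelevant feature look useful. The constant $\chi$ in Theorem~\ref{thm:smooth} is theirs up to normalization; we derive it in a regime where $d/n\to0$.

\noindent\textbf{Robust Selection.}
Ndaoud and Tsybakov \cite{NT} give nearly optimal recovery conditions, including a version for heavy tails under moment assumptions. Euclidean error bounds for Huber regression without noise moments appear in \cite{DNS}. We take the idea of symmetrizing the noise by differencing from Pensia, Jog and Loh \cite{PJL}. Random weighting is a familiar resampling device \cite{JYW}. Here it serves to make the estimator a Lipschitz function of independent uniform variables.

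\noindent\textbf{Notations.}
We write $[D]=\{1,\ldots,D\}$, $u[j]$ for a coordinate and $u[S]$ for a subvector. The Euclidean and sub-Gaussian norms are $\|\cdot\|$ and $\|\cdot\|_{\psi_2}$, and $\PP_n$ denotes the sample average. The symbols $C,C_0,C_1,\ldots$ and $c_1,c_2,\ldots$ denote positive constants depending only on the parameters $\tau,r_0,\underline f,\kappa,K$ introduced below. The value of $C$ may change between occurrences.

\section{Problem Setup}

Let $b,h>0$ be the unit shortage and holding costs. Put $\tau=b/(b+h)$ and $\rho(z)=z(\tau-\one\{z<0\})$. After division by $b+h$, the problem of \cite{YW} reads
\begin{equation}\label{eq:nv}
\min_{\omega,c:\ \|\omega\|_0\le d}\ Q_\lambda(\omega,c):=\frac1n\sum_{i=1}^n\rho(y_i-\omega^\top x_i-c)+\frac\lambda2\|\omega\|^2 .
\end{equation}
Their parameter $\gamma$ corresponds to $\lambda=1/((b+h)\gamma)$, and we also allow $\lambda=0$. The observations are independent draws from
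\[
Y=(\omega^*)^\top X+c^*+\varepsilon,\qquad X\in\R^D,\quad D\ge 2d .
\]
The support $S^*$ of $\omega^*$ has size $d$, and $|\omega^*[j]|\ge\beta$ on $S^*$ for some $\beta\in(0,1]$.

\begin{assumption}[Noise and Features]\label{as}
\leavevmode
\begin{enumerate}
\item The noise is independent of $X$. Its distribution function $F$ and density $f$ satisfy $F(0)=\tau$ and $f\ge\underline f>0$ on $[-r_0,r_0]$, for some $r_0>0$.
\item There are $\kappa,K>0$ such that, for all $\theta=(u,t)\in\R^{D+1}$ with $\|u\|_0\le2d$,
\[
\E(u^\top X+t)^2\ge\kappa\|\theta\|^2,\qquad \|u^\top X+t\|_{\psi_2}\le K\|\theta\| .
\]
\end{enumerate}
\end{assumption}

\begin{remark}[Comparison of Assumptions]
Assumption~\ref{as} is weaker than Assumption~1 of \cite{YW}. That assumption also requires $\E|\varepsilon|<\infty$, and it has $\|(X,1)\|\le K$ in place of the sub-Gaussian bound. The latter forces $K^2\ge\E\|(X,1)\|^2\ge\kappa(D+1)$, so the constants there depend on $D$ implicitly. In our formulation $K$ and $\kappa$ can stay fixed as $D$ grows.
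\end{remark}

Section~\ref{sec:lower} presents the two lower bounds. Section~\ref{sec:upper} gives the matching upper bound and the optimal selector. All proofs are in the appendix.

\section{Lower Bounds for the Newsvendor Estimator}\label{sec:lower}

\subsection{Failure for Every Ridge Parameter}

Our instance consists of an indicator, such as a holiday flag, and its interactions with other covariates. The interactions affect demand and the indicator itself does not.

\begin{example}\label{ex}
Let $A,Z_1,\ldots,Z_D$ be independent uniform signs, and set
\[
X[j]=\sqrt2\,\one\{A=1\}Z_j\ \ (j\le d),\qquad X[d+1]=A,\qquad X[j]=Z_j\ \ (j>d+1).
\]
Let $S^*=[d]$, $\omega^*[j]=\beta$ on $S^*$, and $c^*=0$. For $\tau\ge1/2$, the noise has the two-sided exponential density
\[
f(z)=2\tau e^{2z}\quad(z<0),\qquad f(z)=(1-\tau)e^{-z}\quad(z\ge0).
\]
For $\tau<1/2$, take the instance for $1-\tau$ and negate both $X$ and $Y$.
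\end{example}

The second-moment matrix of $(X,1)$ is the identity. Hence Assumption~\ref{as} holds with $r_0=\kappa=1$, an absolute constant $K$, and $\underline f$ depending only on $\tau$. The assumptions of \cite{YW} hold too, since $\|(X,1)\|^2\le2D+1$.

\begin{theorem}[Failure of Support Recovery]\label{thm:lower}
There are constants $C_0,C_0'$ depending only on $\tau$ with the following property. In Example~\ref{ex}, suppose that $\beta\le d^{-1/2}$ and
\begin{equation}\label{eq:range}
\frac{C_0}{\beta^2}\le n\le\frac{d}{C_0\beta^2}.
\end{equation}
Then, with probability at least $1-C_0'e^{-d/C_0'}$, there is no $\lambda\ge0$ for which an optimal solution of \eqref{eq:nv} has support $S^*$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and the mechanism is as follows. Fitting $d$ coefficients adds a symmetric error of size at least about $\sqrt{d/n}$ to the orders in the group $A=1$. It adds no such error in the other group. Since $F$ has a kink at zero, the service levels of the two groups then differ by that same order. The indicator $A$ can correct this difference, so it is worth more than a true feature whenever $\beta\ll\sqrt{d/n}$. The theorem covers all $\lambda$ on a single event, and therefore applies to cross-validation and to every other tuning rule.

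\subsection{Smooth Noise}

The density in Example~\ref{ex} has a jump, which \cite{YW} permits. Removing the jump does not close the gap. Modify the features by taking the $Z_j$ standard normal and redefining $X[d]=\sqrt2\,\one\{A=-1\}Z_d$. Keep $S^*$, $\omega^*$ and $c^*$, with $\beta=d^{-1/2}$. Assumption~\ref{as}(II) still holds with absolute constants.

\begin{theorem}[Failure under Smooth Noise]\label{thm:smooth}
In the modified instance, let the noise have a fixed density $f$ with a bounded continuous derivative. Suppose that $F(0)=\tau$, $f(0)>0$ and
\[
\chi:=\tau-\frac12+\frac{\tau(1-\tau)f'(0)}{2f(0)^2}\ne0 .
\]
If $n/d\to\infty$, $n/d^{3/2}\to0$ and $\lambda=o(d^2/n^2)$, then the probability that some optimal solution of \eqref{eq:nv} has support $S^*$ tends to zero.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. For Gaussian noise of any variance, $\chi>0$ when $\tau>1/2$ \cite[Section~4.1]{BMWX}, and by reflection $\chi<0$ when $\tau<1/2$. The theorem thus covers the Gaussian noise and the costs $b=2$, $h=1$ used in the experiments of \cite{YW}.

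\section{Support Recovery Guarantees}\label{sec:upper}

\subsection{A Matching Bound for the Newsvendor Estimator}

A solution that misses $k$ true features has error at least $\beta\sqrt k$, but it can contain only $k$ false ones. Treating each $k$ separately turns the product of $d$ and the logarithm into a sum.

\begin{theorem}[Sharp Recovery Guarantee]\label{thm:upper}
Let Assumption~\ref{as} hold and let $\delta\in(0,1)$. Suppose that $\lambda\|\omega^*\|<c_1\beta$ and
\[
n\ge C\left(d\log\frac{eD}{d}+\frac{d+\log(D/\delta)}{\beta^2}\right).
\]
Then, with probability at least $1-\delta$, every optimal solution of \eqref{eq:nv} has support $S^*$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{An Optimal Selector}

To remove the term $d/\beta^2$, we select features with a different loss. Let $H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-1/2$ otherwise.

\begin{algorithm}[ht]
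\caption{Selection from Randomly Weighted Differences}\label{alg}
\begin{algorithmic}[1]
\STATE Put $N=\lfloor n/2\rfloor$, and $\bar x_i=x_{2i}-x_{2i-1}$, $\bar y_i=y_{2i}-y_{2i-1}$ for $i\in[N]$.
\STATE Draw independent weights $w_1,\ldots,w_N$ uniformly from $[0,1]$.
\STATE Find a minimizer $\check\omega$ of $L(\omega)=\frac1N\sum_{i}w_iH(\bar y_i-\omega^\top\bar x_i)$ subject to $\|\omega\|_0\le d$.
\RETURN the support of $\check\omega$.
\end{algorithmic}
\end{algorithm}

Since $H(z)=\min_{z'}\{z'^2/2+|z-z'|\}$, Step~3 is a cardinality-constrained second-order cone program, as is \eqref{eq:nv}. The ordering rule can then be fitted on the returned features by convex optimization.

\begin{theorem}[Recovery Guarantee of Algorithm~\ref{alg}]\label{thm:opt}
Let Assumption~\ref{as} hold and let $\delta\in(0,1)$. If
\[
n\ge C\left(d\log\frac{eD}{d}+\frac{\log(D/\delta)}{\beta^2}\right),
\]
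then Algorithm~\ref{alg} returns $S^*$ with probability at least $1-\delta$.
\end{theorem}

The proof, in Appendix~\ref{app:opt}, avoids linearizing the estimator, so no condition such as $d^2\ll n$ arises. On each support containing $S^*$, the estimation error is an odd Lipschitz function of the signed weights, outside an exponentially unlikely event. Each of its coordinates therefore concentrates around zero at scale $n^{-1/2}$.

\subsection{Sample Complexity}

Fix $\tau$, take $r_0=\kappa=1$, and fix $K$ sufficiently large and $\underline f$ sufficiently small in terms of $\tau$. Let $\mathcal P(d,D,\beta)$ be the class of models satisfying Assumption~\ref{as} with $\|\omega^*\|\le1$ and $\min_{j\in S^*}|\omega^*[j]|\ge\beta$. The norm bound reflects the dependence of the constants in \cite{YW} on $\|\omega^*\|$.

Let $n_{\rm opt}$ be the least $n$ for which some procedure finds $S^*$ with probability at least $3/4$ throughout this class. Define $n_{\rm NV}$ in the same way over procedures that output the support of an optimal solution of \eqref{eq:nv}, with $\lambda$ chosen from the data in any manner.

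\begin{corollary}[Exact Orders]\label{cor}
For all sufficiently large $d$, all $D\ge2d$ and all $0<\beta\le d^{-1/2}$,
\[
n_{\rm NV}=\Theta\!\left(\frac{d+\log D}{\beta^2}\right),\qquad
n_{\rm opt}=\Theta\!\left(\frac{\log D}{\beta^2}\right).
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. In particular, the newsvendor estimator has the optimal order if and only if $d=O(\log D)$.

\section{Conclusion}

The recovery guarantee of \cite{YW} can be improved by at most a logarithmic factor for their estimator, and we attained that improvement. A different selection loss saves a further factor of order $1+d/\log D$.

Two questions remain. For smooth noise, Theorem~\ref{thm:smooth} covers only negligible regularization, and we have no matching upper bound. Also, Algorithm~\ref{alg} solves a combinatorial problem, and we do not know whether its guarantee is attainable in polynomial time under Assumption~\ref{as} alone.

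\appendix

\section{Preliminaries}

We use four standard facts.
\begin{itemize}[leftmargin=3em]
\item[(F1)] \emph{Dudley's inequality} \cite[Theorem~8.1.6]{Ver}. Let $(G_\theta)$ be a continuous process on a subset of the ball $\{\|\theta\|\le r\}\subset\R^p$ containing $0$. Suppose $G_0=0$ and $\|G_\theta-G_{\theta'}\|_{\psi_2}\le\ell\|\theta-\theta'\|$. Then $\sup_\theta|G_\theta|\le C\ell r\sqrt{p+z}$ with probability at least $1-2e^{-z}$.
\item[(F2)] \emph{Relative VC inequality} (\cite[Theorem~5.1]{BBL} with Sauer's lemma). Take $n\ge d$ i.i.d.\ points in dimension at most $4d$, and put $\zeta_z=(d\log(en/d)+z)/n$. With probability at least $1-e^{-z}$, every intersection $E$ of at most five open or closed half-spaces satisfies $|\PP_n(E)-\PP(E)|\le C(\sqrt{\PP(E)\zeta_z}+\zeta_z)$.
\item[(F3)] \emph{Nets.} There is a set of at most $5^p$ unit vectors in $\R^p$ whose convex hull contains the ball of radius $1/2$ about $0$.
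\item[(F4)] \emph{Paley--Zygmund.} $\PP(\xi^2\ge\E\xi^2/4)\ge\frac9{16}(\E\xi^2)^2/\E\xi^4$. For a weighted sum of independent uniform signs, the right side is at least $3/16$.
\end{itemize}
For $\theta=(u,t)$, define the convex function
\[
R(\theta)=\PP_n[\rho(\varepsilon-u^\top X-t)-\rho(\varepsilon)]=Q_0(\omega^*+u,c^*+t)-Q_0(\omega^*,c^*).
\]
The next lemma is a fixed-support version of Lemmas~1 and~2 in the appendix of \cite{YW}.

\begin{lemma}[Growth on a Fixed Support]\label{lem}
Under Assumption~\ref{as}, let $|T|\le2d$, $z\ge0$ and $C_1\sqrt{(d+z)/n}\le r\le1$. With probability at least $1-2e^{-z}$, we have $R(\theta)\ge c_1r\|\theta\|$ for all $\theta=(u,t)$ with $u$ supported in $T$ and $\|\theta\|\ge r$.
\end{lemma}

\begin{proof}
For fixed $\xi\in\R$,
\begin{equation}\label{eq:knight}
\E[\rho(\varepsilon-\xi)-\rho(\varepsilon)]=\int_0^\xi(F(y)-\tau)\,dy\ge\tfrac12\underline f\min(|\xi|,r_0)^2 .
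\end{equation}
Assumption~\ref{as}(II) and (F4) give $\PP(|u^\top X+t|\ge\|\theta\|/C)\ge1/C$. Hence $\E R(\theta)\ge2c_1r^2$ on the sphere $\|\theta\|=r$, for a suitable $c_1$. Since $\rho$ is $1$-Lipschitz, (F1) applies to $R-\E R$ with $\ell=C/\sqrt n$. For $C_1$ large it gives $R\ge c_1r^2$ on that sphere. Convexity and $R(0)=0$ extend the bound along rays.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Negating $X$, $Y$ and the intercept exchanges $\tau$ and $1-\tau$, so assume $\tau\ge1/2$. We choose $C_0$ last, and the constants $C,C_2,C_3,C_4$ do not depend on it. Put $\eta=\sqrt{d/n}$ and $\zeta=\eta^2\log(e/\eta^2)$. Since $\|\omega^*\|=\beta\sqrt d$, condition \eqref{eq:range} gives
\begin{equation}\label{eq:scales}
d\ge C_0^2,\qquad \sqrt{C_0}\,\eta\le\|\omega^*\|\le1,\qquad \beta\le\eta/\sqrt{C_0}.
\end{equation}
We use the elementary inequality
\begin{equation}\label{eq:breg}
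0\le\rho(z-\xi)-\rho(z)+a\xi\le|\xi|\,\one\{|z|\le|\xi|\},\qquad a\in\partial\rho(z).
\end{equation}
Identify vectors supported in $S^*$ with elements of $\R^d$, and define
\[
W=(X[S^*],1),\qquad a^0=\tau-\one\{\varepsilon\le0\},\qquad g=\PP_n[a^0W],\qquad B(\theta)=R(\theta)+g^\top\theta .
\]
The function $B$ is convex on $\R^{d+1}$, and it is nonnegative by \eqref{eq:breg}. With $v=g-\lambda(\omega^*,0)$,
\begin{equation}\label{eq:decomp}
Q_\lambda(\omega^*+u,t)-Q_\lambda(\omega^*,0)=-v^\top\theta+B(\theta)+\tfrac\lambda2\|u\|^2 .
\end{equation}

\begin{lemma}[A Good Event]\label{lem:event}
With probability at least $1-Ce^{-d/C}-4e^{-2d/C_0}$, the following statements hold.
\begin{enumerate}[label=\normalfont(E\arabic*)]
\item $\|g\|\le C\eta$ and $\sum_{j\le d}\min(g[j],0)^2\ge\eta^2/C$.
\item $\sup_{\|\theta\|\le r}B(\theta)\le Cr^2$ for every $r\ge8\eta^2$.
\item The inequality in \textup{(F2)} holds for the points $(W_i,A_i,\varepsilon_i)$ with $\zeta$ in place of $\zeta_z$.
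\item $R(\theta)>0$ for all $\theta\in\R^{d+1}$ with $\|\theta\|\ge C\eta$.
\item $|\PP_n[a^0\one\{A=\pm1\}]|\le\eta/\sqrt{C_0}$ for both signs.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part of (E1), (E3) and (E4) follow from (F1), (F2) and Lemma~\ref{lem}, respectively, with $z=d$. Hoeffding's inequality gives (E5).

For the second part of (E1), condition on all $(A_i,\varepsilon_i)$. Except with probability $e^{-n/8}$, at least $n/4$ of the $A_i$ equal $1$. Then $g[1],\ldots,g[d]$ are independent weighted sums of signs with a common variance $\sigma_g^2\ge(1-\tau)^2/(2n)$. By (F4) and symmetry, each is at most $-\sigma_g/2$ with probability at least $3/32$. By Hoeffding's inequality, at least $d/16$ of them are, except with probability $e^{-d/C}$.

For (E2), fix $\theta$ with $\|\theta\|=2r$ and put $\xi=\theta^\top W$. By \eqref{eq:breg} and $f\le2$, each of the $n$ terms $B_i$ averaged in $B(\theta)$ satisfies
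\[
\E e^{B_i/r}\le1+4\,\E\big[|\xi|e^{|\xi|/r}\big]\le1+Cr .
\]
Markov's inequality gives $B(\theta)\le(C+1)r^2$ except with probability $e^{-nr}$. By (F3) and convexity, the same bound holds on the whole ball of radius $r$, except with probability $5^{d+1}e^{-nr}$. Summing over $r=2^l\cdot8\eta^2$, $l\ge0$, gives a failure probability of at most $e^{-d}$. Other radii follow by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Work on the event of Lemma~\ref{lem:event}, which does not involve $\lambda$. Suppose that, for some $\lambda\ge0$, an optimal solution $(\hat\omega,\hat t)$ has support $S^*$. Put $\hat u=\hat\omega-\omega^*$, $\hat\theta=(\hat u,\hat t)$ and $s=\|\hat\theta\|$. Then $\hat\theta$ minimizes \eqref{eq:decomp} over $\R^{d+1}$, so there are $a_i\in\partial\rho(\varepsilon_i-\hat\theta^\top W_i)$ with
\begin{equation}\label{eq:kkt}
\PP_n[aW]=\lambda(\hat\omega,0).
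\end{equation}

\emph{Step 1: size of the solution.} We claim that
\begin{equation}\label{eq:size}
\|\hat\omega\|\le2\|\omega^*\|,\qquad s\ge\eta/C,\qquad\lambda\|\hat\omega\|\le Cs .
\end{equation}
If $\|\hat\omega\|>2\|\omega^*\|$, then $s\ge\sqrt{C_0}\,\eta$. By (E4), the point $(\omega^*,0)$ then has a smaller loss and no larger penalty. This is impossible, so the first inequality holds.

All coordinates of $\lambda\omega^*$ are nonnegative. Hence (E1) and $\|\omega^*\|\ge\eta$ give
\[
\|v\|\ge\max\{\eta/C,\ (\lambda-C)\eta\}\ge(1+\lambda)\eta/C_2 .
\]
Take $r=\eta/C_3$ with $C_3$ large. For $C_0$ large we have $r\ge8\eta^2$. By (E2), the value of \eqref{eq:decomp} at $rv/\|v\|$ is at most $-r\|v\|+(C+\lambda)r^2\le-r\|v\|/2$. Its value at $\hat\theta$ is at least $-s\|v\|$. Therefore $s\ge r/2$.

By \eqref{eq:kkt}, the vector $g-\lambda(\hat\omega,0)$ is a subgradient of $B$ at $\hat\theta$. Moving a distance $s$ in its direction and using $B\ge0$ and (E2), we get
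\[
s\,\|g-\lambda(\hat\omega,0)\|\le\sup_{\|\theta\|\le2s}B(\theta)\le Cs^2 .
\]
Since $\|g\|\le C\eta\le Cs$, this proves \eqref{eq:size}. In particular, $\|\hat u\|\le3$.

\emph{Step 2: the irrelevant feature has a large score.} Let $\Gamma_\pm=\PP_n[a\one\{A=\pm1\}]$ and $\Gamma=\PP_n[aA]$. The last coordinate of \eqref{eq:kkt} says that $\Gamma_++\Gamma_-=0$, so $|\Gamma|=|\Gamma_+|+|\Gamma_-|$.

In this step and the next, probabilities refer to a fresh observation with $\hat\theta$ held fixed. Put $\xi=\hat\theta^\top W$ and $p_\pm=\PP(\varepsilon\le\xi\mid A=\pm1)-\tau$. At every sample point with $\varepsilon\ne\xi$,
\[
a=a^0-\one\{0<\varepsilon\le\xi\}+\one\{\xi<\varepsilon\le0\}.
\]
Both events here have probability at most $\min(1,2\E|\xi|)\le2\min(1,s)$, and $\{\varepsilon=\xi\}$ has probability zero. Apply (E3) to the intersections of these three events with $\{A=\pm1\}$. Together with (E5), this gives
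\begin{equation}\label{eq:err}
|\Gamma_\pm+p_\pm/2|\le\frac{\eta}{\sqrt{C_0}}+C\big(\sqrt{\min(1,s)\,\zeta}+\zeta\big)\le\iota\min(1,s).
\end{equation}
Here $\iota$ can be made arbitrarily small by increasing $C_0$, because $\min(1,s)\ge\eta/C$ and $\zeta/\eta\to0$ as $\eta\to0$.

It follows that $|\PP(\varepsilon-\hat u^\top X\le\hat t)-\tau|=|p_++p_-|/2\le2\iota$. As $\E(\varepsilon-\hat u^\top X)^2\le11$, Chebyshev's inequality gives $|\hat t|\le C$. The density is bounded below on bounded sets, so
\begin{equation}\label{eq:pminus}
|p_-|=|F(\hat t)-\tau|\ge|\hat t|/C .
\end{equation}
Next, $p_+=\E F(\hat t+\sqrt2\,V)-\tau$, where $V=\sum_{j\le d}\hat u[j]Z_j$ is symmetric. For $z\ge0$,
\[
2\tau-F(z)-F(-z)=\tau(1-e^{-2z})-(1-\tau)(1-e^{-z})\ge\tfrac12ze^{-2z}.
\]
By (F4) and Chebyshev's inequality, $\|\hat u\|/2\le|V|\le4\|\hat u\|$ with probability at least $3/16-1/16$. Since $\|\hat u\|\le3$, we obtain $\tau-\E F(\sqrt2\,V)\ge\|\hat u\|/C$. The function $F$ is $2$-Lipschitz, so $|p_+|\ge\|\hat u\|/C-2|\hat t|$. With \eqref{eq:pminus}, this gives $s\le C(|p_+|+|p_-|)$. For small $\iota$, \eqref{eq:err} now yields
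\begin{equation}\label{eq:score}
|\Gamma|\ge s/C_4 .
\end{equation}

\emph{Step 3: an improving swap.} Choose $j\in S^*$ minimizing $w:=|\hat\omega[j]|$, and note that $w>0$. Define $\omega'$ from $\hat\omega$ by setting coordinate $j$ to zero and coordinate $d+1$ to $w\operatorname{sign}\Gamma$. This preserves both the sparsity and the norm. The $i$th order changes by
\[
\Delta_i=w\operatorname{sign}(\Gamma)A_i-\hat\omega[j]\,x_i[j],\qquad|\Delta_i|\le3w .
\]
By \eqref{eq:kkt}, $\PP_n[a\Delta]=w|\Gamma|-\lambda w^2$. By (E3), $\PP_n(|\varepsilon-\xi|\le3w)\le C(w+\zeta)$. Thus \eqref{eq:breg} gives
\[
Q_\lambda(\omega',\hat t)-Q_\lambda(\hat\omega,\hat t)\le w\big(-|\Gamma|+\lambda w+Cw+C\zeta\big).
\]
Since $w\le\|\hat\omega\|/\sqrt d$, the bounds \eqref{eq:scales} and \eqref{eq:size} imply
\[
\lambda w\le Cs/C_0,\qquad w\le2\beta\le Cs/\sqrt{C_0},\qquad\zeta\le Cs\,\eta\log(e/\eta^2).
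\]
By \eqref{eq:score}, the change in the objective is negative once $C_0$ is large. This contradicts optimality.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Condition on the $A_i$ and let $m$ be the number equal to $1$. We may assume $m/n\to1/2$. Put $q=(d-1)/m$, $f_0=f(0)$ and $\sigma^2=\tau(1-\tau)$. Constants in this section may also depend on $f$, which is bounded because $f'$ is. The hypotheses give
\begin{equation}\label{eq:regime}
q\to0,\qquad\sqrt{q/m}=o(q^2),\qquad\beta=o(q),\qquad\lambda=o(q^2).
\end{equation}
Let $\tilde Z_i$ collect the first $d-1$ Gaussian variables of observation $i$, and define the convex functions
\begin{align*}
M_+(t)&=\min_{\Delta\in\R^{d-1}}\frac1m\sum_{i:A_i=1}\big[\rho(\varepsilon_i-t-\tilde Z_i^\top\Delta)-\rho(\varepsilon_i)\big],\\
M_-(t,t')&=\frac1m\sum_{i:A_i=-1}\big[\rho(\varepsilon_i-t-t'Z_{id})-\rho(\varepsilon_i)\big].
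\end{align*}

\begin{lemma}[Intercept Profile]\label{lem:profile}
For each fixed $s\in\R$, $\ q^{-2}(M_+(qs)-M_+(0))\to f_0s^2/2+\chi s$ in probability.
\end{lemma}

\begin{proof}
We use the following case of the convex Gaussian min-max theorem \cite{TOH}. Let a matrix $G$ and vectors $g_1,g_2$ have independent standard normal entries. Let $y$ be fixed, and let $\Delta$ and $a$ range over compact convex sets. Put
\[
\Phi=\min_\Delta\max_a\ a^\top(y+G\Delta),\qquad
\phi=\min_\Delta\max_a\ \{a^\top y+\|\Delta\|g_1^\top a+\|a\|g_2^\top\Delta\}.
\]
Then $\PP(|\Phi-\mu|>z)\le2\PP(|\phi-\mu|\ge z)$ for all $\mu\in\R$ and $z>0$.

\emph{Step 1: reduction to two variables.} Let $|t|\le|s|q$. At $\Delta=0$, the objective defining $M_+(t)$ is at most $|s|q$. Apply Lemma~\ref{lem} to the $m$ observations with $z=d$ and $r=C\sqrt q$. With probability tending to one, all minimizers then satisfy $\|\Delta\|\le\ell\sqrt q$, for a constant $\ell\ge2\sigma/f_0$ depending on $s$.

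Write $\rho(z)=\max_{\tau-1\le a\le\tau}az$ and apply the min-max theorem conditionally on the noise. The best direction for $\Delta$ in $\phi$ is $-g_2$ for every $a$, so
\[
\phi=\min_{0\le\alpha\le\ell\sqrt q}\ \max_{a\in[\tau-1,\tau]^m}\Big\{\sum_ia_i(\varepsilon_i-t+\alpha g_1[i])-\alpha\|g_2\|\|a\|\Big\}.
\]
Replacing $\|g_2\|$ by $\sqrt{qm}$ changes $\phi/m$ by $O_P(\sqrt{q/m})=o_P(q^2)$. Now use
\[
\alpha\sqrt{qm}\,\|a\|=\inf_{\nu>0}\Big\{\frac{\nu\|a\|^2}2+\frac{mq\alpha^2}{2\nu}\Big\},\qquad
\rho^\nu(z):=\max_{\tau-1\le a\le\tau}\Big\{az-\frac{\nu a^2}2\Big\}.
\]
Up to $o_P(q^2)$, the quantity $(\phi-\sum_i\rho(\varepsilon_i))/m$ equals
\begin{equation}\label{eq:ao}
\inf_{0\le\alpha\le\ell\sqrt q}\ \sup_{\nu>0}\Big\{\Psi_m(\alpha,\nu,t)-\frac{q\alpha^2}{2\nu}\Big\},\qquad
\Psi_m=\frac1m\sum_i\big[\rho^\nu(\varepsilon_i-t+\alpha g_1[i])-\rho(\varepsilon_i)\big].
\end{equation}

\emph{Step 2: passage to expectations.} Let $\Psi=\E\Psi_m$. The function $\rho^\nu(z)$ is $1$-Lipschitz in each of $z$ and $\nu$, and $\rho^0=\rho$. By (F1), $\Psi_m-\Psi=O_P(\sqrt{q/m})=o_P(q^2)$ uniformly over $\alpha\le\ell\sqrt q$, $\nu\le\sqrt q$ and $|t|\le|s|q$. Moreover,
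\[
\big|\rho^\nu(z)-\rho(z)+\tfrac\nu2(\tau-\one\{z\le0\})^2\big|\le\nu\,\one\{|z|\le\nu\}.
\]
Together with the identity in \eqref{eq:knight}, this gives, uniformly on the same set,
\begin{equation}\label{eq:first}
\Psi(\alpha,\nu,t)=\tfrac12f_0\alpha^2-\tfrac12\nu\big(\sigma^2+O(\sqrt q)\big)+o(q).
\end{equation}
Since $\rho^\nu$ is nonincreasing in $\nu$, the objective in \eqref{eq:ao} is at most $-\sigma^2\sqrt q/4$ for $\nu\ge\sqrt q$, while at $\nu=q$ it is $O(q)$. Both statements hold uniformly in $\alpha$ with probability tending to one. Hence $\nu>\sqrt q$ can be discarded, and the min-max theorem yields
\[
M_+(t)=\mathcal V(t)+o_P(q^2),\qquad
\mathcal V(t):=\inf_{0\le\alpha\le\ell\sqrt q}\ \sup_{0<\nu\le\sqrt q}\Big\{\Psi(\alpha,\nu,t)-\frac{q\alpha^2}{2\nu}\Big\}.
\]

\emph{Step 3: dependence on $t$.} Put $\alpha=\sqrt q\,\bar\alpha$ and $\nu=q\bar\nu$. By \eqref{eq:first}, the objective of $\mathcal V(t)$ divided by $q$ is
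\[
\tfrac12f_0\bar\alpha^2-\tfrac12\bar\nu(\sigma^2+o(1))-\frac{\bar\alpha^2}{2\bar\nu}+o(1).
\]
Its supremum over $\bar\nu$ is $f_0\bar\alpha^2/2-\sigma\bar\alpha+o(1)$. In the limit, the unique minimizer is $\bar\alpha=\sigma/f_0$, and the unique inner maximizer for $\bar\alpha>0$ is $\bar\nu=\bar\alpha/\sigma$. Fix $0<\epsilon<1/f_0$. For large $d$, both $\mathcal V(0)$ and $\mathcal V(qs)$ are therefore unchanged if we restrict to the box
\[
|\bar\alpha-\sigma/f_0|\le\sigma\epsilon/2,\qquad|\bar\nu-1/f_0|\le\epsilon .
\]
We have $(\rho^\nu)'(z)=\tau-\int_{\tau-1}^\tau\one\{z\le\nu a\}\,da$. A second-order expansion of $F$ gives, uniformly on the box and for $|t|\le|s|q$,
\begin{align*}
\partial_t\Psi&=\int_{\tau-1}^\tau\E F(t-\alpha g_1[1]+\nu a)\,da-\tau\\
&=f_0t+f_0\nu(\tau-\tfrac12)+\tfrac12f'(0)\alpha^2+o(q)
=f_0t+q\big(\chi+O(\epsilon)+o(1)\big).
\end{align*}
Integrating from $0$ to $qs$ shows that $\mathcal V(qs)-\mathcal V(0)=q^2(f_0s^2/2+\chi s+O(\epsilon)+o(1))$. Let $\epsilon\to0$.
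\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
For fixed $(s,s')$, the variable $q^{-2}M_-(qs,qs')$ has variance $O(1/(mq^2))\to0$. By \eqref{eq:knight}, its mean tends to $f_0(s^2+s'^2)/2$. Pointwise convergence in probability of convex functions is uniform on compact sets \cite{Pol}, and their minima converge when the limit is a positive definite quadratic. Lemma~\ref{lem:profile} thus gives
\[
\min_{t,t'}\{M_+(t)+M_-(t,t')\}=M_+(0)-q^2\big(\chi^2/(4f_0)+o_P(1)\big).
\]
The left side is the minimum of $\frac nm(Q_0-Q_0(\omega^*,0))$ over rules supported in $S^*$.

Now drop feature $d$ and include $A$, so that the two groups have separate intercepts. Use the intercept $-q\chi/f_0$ and its optimal slopes in the group $A=1$, and the intercept $0$ in the other group. The same normalized objective becomes
\[
M_+(-q\chi/f_0)+M_-(0,-\sqrt2\beta)=M_+(0)-q^2\big(\chi^2/(2f_0)+o_P(1)\big),
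\]
where we used $\beta=o(q)$. By Step~1 above, this rule has coefficient norm $O_P(1)$, so its ridge penalty is $o_P(q^2)$. Since $\chi\ne0$, it beats every rule supported in $S^*$ with probability tending to one.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For $k\in[d]$, put $r_k=\min(1,\beta\sqrt k)$ and $z_k=k\log(2eD/k)+\log(2/\delta)$. The sample size condition gives $C_1\sqrt{(d+z_k)/n}\le r_k$ for every $k$. Apply Lemma~\ref{lem} with $(r_k,z_k)$ to each $T\supset S^*$ with $|T\setminus S^*|=k$. There are at most $(eD/k)^k$ such sets, so the total failure probability is at most $\sum_k2^{-k}\delta\le\delta$.

A feasible $(\omega,c)$ whose support differs from $S^*$ misses $k\ge1$ elements of $S^*$, and so has at most $k$ nonzero coordinates outside $S^*$. Its error $\theta=(\omega-\omega^*,c-c^*)$ is covered by one of the sets $T$ for this $k$, and $\|\theta\|\ge\beta\sqrt k\ge r_k\ge\beta$. Therefore
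\[
Q_\lambda(\omega,c)-Q_\lambda(\omega^*,c^*)\ge R(\theta)-\lambda\|\omega^*\|\|\theta\|\ge(c_1\beta-\lambda\|\omega^*\|)\|\theta\|>0,
\]
and $(\omega,c)$ is not optimal. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

The differences $\bar\varepsilon_i=\varepsilon_{2i}-\varepsilon_{2i-1}$ are symmetric, atomless and independent of the $\bar x_i$. Put $e_i=|\bar\varepsilon_i|$ and $U_i=w_i\operatorname{sign}(\bar\varepsilon_i)$. Then $U$ is uniform on $[-1,1]^N$ and independent of $(\bar x_i,e_i)_{i\le N}$. Assumption~\ref{as} gives $\PP(e_i<1/2)\ge1/C$. For $2d$-sparse unit vectors $v$, it also gives
\[
\E(v^\top\bar x_i)^2=2\operatorname{Var}(v^\top X)\ge2\kappa,\qquad\|v^\top\bar x_i\|_{\psi_2}\le2K .
\]
Fix $T\supseteq S^*$ with $|T|\le2d$. For $\Delta$ supported in $T$, the loss $L(\omega^*+\Delta)$ equals
\[
L_T(\Delta;U)=\frac1N\sum_{i=1}^N\Big[\max(U_i,0)\,H(e_i-\bar x_i^\top\Delta)+\max(-U_i,0)\,H(-e_i-\bar x_i^\top\Delta)\Big].
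\]
Since $H$ is even,
\begin{equation}\label{eq:sym}
L_T(-\Delta;-U)=L_T(\Delta;U).
\end{equation}

\emph{Step 1: a symmetric good event.} Let $\mathcal G_T$ be the event on which:
\begin{enumerate}[label=(\alph*)]
\item the matrix with rows $\bar x_i[T]$ has operator norm at most $\Lambda\sqrt N$;
\item $L_T(\cdot\,;U)$ is $\mu$-strongly convex on $\{\|\Delta\|\le2r\}$;
\item $\|\nabla L_T(0;U)\|\le\mu r$.
\end{enumerate}
We claim that, for suitable constants $\Lambda,\mu,r>0$, we have $\PP(\mathcal G_T)\ge1-Ce^{-n/C}$ whenever $n\ge Cd$.

Part (a) follows from (F1), applied with $z=N$ to the bilinear form of the matrix on a product of unit balls. For (b), (F4) and the symmetry of $\bar x$ give $\PP(v^\top\bar x\ge c_2)\ge c_2$ for all unit $v$ supported in $T$. By independence and Chebyshev's inequality, there are $r,c_3>0$ such that, for all $\|\Delta\|\le2r$, the set
\[
E_{\Delta,v}=\{w\ge1/2,\ e<1/2,\ |\bar x^\top\Delta|<1/2,\ v^\top\bar x\ge c_2\}
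\]
has probability at least $2c_3$. By (F2) with $z=N/C$, all these sets have empirical frequency at least $c_3$. Observations in $E_{\Delta,v}$ lie in the quadratic part of $H$, and all other terms are convex. The second derivative of $L_T$ along any segment of the ball is thus at least $\mu:=c_2^2c_3/2$ almost everywhere, which proves (b). Finally, $\nabla L_T(0;U)=-\frac1N\sum_iU_iH'(e_i)\bar x_i[T]$ is an average of centered sub-Gaussian vectors, so (F1) with $z=N/C$ gives (c).

On $\mathcal G_T$, (b) and (c) show that $L_T$ has a unique minimizer $\Delta_T(U)$, with $\|\Delta_T(U)\|\le r$.

\emph{Step 2: concentration around zero.} Condition on $(\bar x_i,e_i)_{i\le N}$ and view $\mathcal G_T$ as a subset of the cube, which we may assume is nonempty. By \eqref{eq:sym}, this subset is symmetric and $\Delta_T(-U)=-\Delta_T(U)$ on it. Since $|H'|\le1$, the map
\[
U_i\mapsto\max(U_i,0)H'(e_i-z)+\max(-U_i,0)H'(-e_i-z)
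\]
is $1$-Lipschitz for every $z$. For $U,U'\in\mathcal G_T$, properties (b) and (a) therefore give
\[
\mu\|\Delta_T(U)-\Delta_T(U')\|\le\|\nabla L_T(\Delta_T(U');U)-\nabla L_T(\Delta_T(U');U')\|\le\frac{\Lambda}{\sqrt N}\|U-U'\| .
\]
Fix a unit vector $v$. Extend $v^\top\Delta_T$ from $\mathcal G_T$ to a function $\varphi$ on the cube with Lipschitz constant $\Lambda/(\mu\sqrt N)$. The function $(\varphi(U)-\varphi(-U))/2$ is again such an extension, and it has mean zero. A uniform variable on $[-1,1]$ is a $1$-Lipschitz image of a standard normal variable. Gaussian concentration thus yields
\begin{equation}\label{eq:conc}
\PP\big(\mathcal G_T\cap\{v^\top\Delta_T>z\}\big)\le\exp\!\big(-N\mu^2z^2/(2\Lambda^2)\big),\qquad z>0 .
\end{equation}

\emph{Step 3: comparison of supports.} For $S\ne S^*$ with $|S|=d$, put $k=|S\setminus S^*|$ and $T=S\cup S^*$. There are at most $(eD/d)^d$ such sets $S$ in total, and at most $(eD/k)^{2k}$ with a given $k$. Apply \eqref{eq:conc} to the at most $5^{2k}$ vectors given by (F3) on the coordinates $S\triangle S^*$. By a union bound, with probability at least $1-\delta$, every $\mathcal G_T$ holds and
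\[
\|\Delta_T[S\triangle S^*]\|\le\epsilon_k:=C\sqrt{\frac{k\log(eD/k)+\log(1/\delta)}n}\qquad\text{for all such }S .
\]
The sample size condition makes $\epsilon_k/\min(1,\beta\sqrt k)$ smaller than any prescribed constant.

By (a), the gradient of $L_T$ is $\Lambda^2$-Lipschitz. Setting the coordinates $S\setminus S^*$ of $\omega^*+\Delta_T$ to zero thus gives a feasible vector with loss at most
\[
\min L_T+\Lambda^2\epsilon_k^2/2 .
\]
On the other hand, every $\omega$ supported in $S$ lies at distance at least $\beta\sqrt k-\epsilon_k\ge\beta\sqrt k/2$ from $\omega^*+\Delta_T$. By (b) and convexity, its loss is at least
\[
\min L_T+\tfrac\mu2\min(r,\beta\sqrt k/2)^2 ,
\]
which is strictly larger. Hence no minimizer is supported in a $d$-set other than $S^*$. As $D>d$, every set of size at most $d$ other than $S^*$ lies in such a set. Every minimizer therefore has support exactly $S^*$. \qed

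\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Since $\beta^2\le1/d$, we have $d\log(eD/d)\le C(\log D)/\beta^2$. Theorem~\ref{thm:upper} with $\lambda=0$ and Theorem~\ref{thm:opt} give the two upper bounds.

The lower bound on $n_{\rm opt}$ is the standard argument of \cite{Wai}. Take standard Gaussian features and unit-variance Gaussian noise with $\tau$-quantile zero. Consider the models with coefficients $\beta$ on $[d-1]\cup\{j\}$, for $d\le j\le D$. There are at least $D/2$ of them, and their pairwise Kullback--Leibler divergences equal $n\beta^2$. By Fano's inequality, any procedure succeeds with probability at most $(n\beta^2+\log2)/\log(D/2)$ on one of them. Hence $n_{\rm NV}\ge n_{\rm opt}\ge(\log D)/(2\beta^2)$ for large $d$.

In particular, $n_{\rm NV}\ge C_0/\beta^2$ for large $d$. Example~\ref{ex} belongs to $\mathcal P(d,D,\beta)$, so Theorem~\ref{thm:lower} then forces $n_{\rm NV}>d/(C_0\beta^2)$. The two lower bounds on $n_{\rm NV}$ together give the claim. \qed

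\end{document}
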